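\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\op}{\mathrm{op}}
\newcommand{\bX}{\mathbf X}
\newcommand{\bY}{\mathbf Y}
\newcommand{\dmin}{d_{\min}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{Sharp Minimax Bounds for Sparse Covariance Estimation\\
in the Vertical-Split Model: All Rates and the Exact Constant}
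\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two agents hold $d_1$ and $d_2$ coordinates of the same $m$ sub-Gaussian
samples. They send $B_1$ and $B_2$ bits to a server, which estimates an
$s$-sparse cross-covariance matrix. Tan and Han \cite{TH} found the
communication cost up to logarithmic factors when $s\le d_1\wedge d_2$ and the
target error is small. We show that, for all values of the parameters, the
minimax Frobenius error is within universal constants of
\[
\sigma^2\sqrt{s\ln\frac{ed_1d_2}{s}
\Big(\frac1m\vee\frac{d_1}{B_1}\vee\frac{d_2}{B_2}\Big)
\wedge s\wedge d_1\wedge d_2}.
\]
We then determine the leading constant for Gaussian data. In a sparse
high-dimensional regime where Agent $k$ sends $r_k$ nats per observed number,
the minimax mean squared error is asymptotic to
$\kappa(r_1,r_2)\cdot2\sigma^4s\ln(d_1d_2/s)/m$, where $\kappa$ is the value of
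a dimension-free variational problem. We solve that problem when one link is
unconstrained. The optimal protocol divides its bits among the features
unequally and at random. It follows that a finite rate is as good as an
infinite one: $1.58$ bits per number on each link suffice, and with one
constrained link the exact threshold is $\frac12\log_2e\approx0.72$ bits. The
main tool is a strong converse for detecting a weak Gaussian correlation from
two separately compressed observations.
\end{abstract}

\section{Introduction}

When different parties record different features of the same individuals,
none of them can estimate the correlations between their features alone.
Rahmani, Yassaee and Aref \cite{RYA} determined, up to logarithmic factors, how
many bits two such parties must send to a server that estimates an
unstructured cross-covariance matrix $C_{21}\in\R^{d_2\times d_1}$.

Tan and Han \cite{TH} showed that fewer bits are needed if $C_{21}$ has at most
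$s$ nonzero entries. Put $s'=s\wedge d_1\wedge d_2$. For Frobenius error
$\varepsilon$ they prove the lower bound
$B_k=\Omega(\sigma^4d_ks'\log(d_1d_2/s')/\varepsilon^2)$. Their protocol spends
\[
O\Big(d_k\Big(d_1+d_2+\frac{\sigma^4s\log(d_1d_2)}{\varepsilon^2}\Big)
\log\frac{\sigma^2\sqrt s}{\varepsilon}\Big)
\]
bits of Agent $k$'s budget on the cross-covariance. Three gaps remain. The
lower bound stops growing at $s=d_1\wedge d_2$, the upper bound has an additive
dimension term, and it has an extra logarithmic factor.

Closing these gaps raises a finer question. A sparse normal mean with $s$
nonzero entries out of $N$ and noise variance $1/m$ has minimax squared error
$(2+o(1))s\ln(N/s)/m$ \cite{DJHS}. \emph{What replaces the constant $2$ when
two agents must compress their data separately?}

In this paper we close the three gaps and answer this question. The following
heuristic explains the form of the answer. Suppose that compression leaves a
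pair of features with effective sample size $mJ$, where $J\le1$. A correlation
$\gamma$ between them is missed when $J<2\ln(N/s)/(m\gamma^2)$, and a miss costs
$\gamma^2$. If $J$ is uniformly distributed on $[0,1]$, the expected cost is at
most $2\ln(N/s)/m$ for every $\gamma$. This is also the worst-case cost for
$J=1$. But $J=1$ needs infinitely many bits per number, whereas a uniform $J$
needs finitely many on average. Most of our work goes into proving that no
encoder, however it mixes features and samples, improves on the best random
allocation of this kind.

\subsection{Main Contributions}

\begin{enumerate}[label=(\roman*)]
\item \textbf{The minimax rate for all parameters}
(Theorems~\ref{thm:lower}(i) and~\ref{thm:upper}(i)). Our bounds match up to
universal constants for every $s,m,d_1,d_2,B_1,B_2$, with the distribution
class, loss and deterministic encoders of \cite{TH}.

\item \textbf{The exact constant}
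(Theorems~\ref{thm:lower}(ii) and~\ref{thm:upper}(ii)). For Gaussian data with
unknown mean and unknown marginal covariances, we find the minimax mean squared
error up to a factor $1+o(1)$, at every pair of positive rates. The constant
stops improving at finite rates (Corollary~\ref{cor:kappa}).

\item \textbf{A strong converse for two-sided compression}
(Lemma~\ref{lem:profile} and Proposition~\ref{prop:sc}). We attach a random
spectral profile to any compression of a Gaussian vector. The power to detect
a weak correlation between two compressed vectors is limited by the inner
product of their profiles.
\end{enumerate}

\subsection{Related Work}

\paragraph{Distributed covariance and correlation estimation.}
The closest papers are \cite{TH,RYA}. Our lower bound on the rate follows their
use of Fano's method and the conditional strong data processing inequality
(C-SDPI), with a new family of hypotheses. Sharp constants for a single
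correlation are known when the decision maker sees one of the two sources
\cite{HLPS,ST}. Our server sees neither.

\paragraph{Information-theoretic techniques.}
Ahlswede and Csisz\'ar \cite{AC} solved testing against independence with one
compressed source. With two compressed sources the problem is related to
biclustering, for which \cite{PPM} gives inner and outer bounds. Dikshtein,
Ordentlich and Shamai \cite{DOS} showed that Gaussian test channels are optimal
at low signal-to-noise ratio in the single-letter double-sided information
bottleneck. We need a statement for arbitrary block encoders that also controls
error probabilities. Our proof borrows the greedy increment argument of weak
regularity \cite{FK}, decorrelation by conditioning \cite{RT}, and conditioning
on the success event in strong converses \cite{TW}.

\paragraph{Estimation from quantized data.}
Zhu and Lafferty \cite{ZL} found the exact minimax risk for a normal mean in a
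Euclidean ball with one encoder. Kipnis and Reeves \cite{KR} compare
quantization error with Gaussian noise and deduce upper bounds for sparse
means. Dithered covariance estimation is studied in \cite{DMR}. Our protocols
use dithering, channel simulation by rejection sampling \cite{HJMR}, and
Newman's method for removing shared randomness \cite{New}.

\subsection{Paper Organization}

Sections~\ref{sec:problem} and~\ref{sec:prelim} give the model and the tools.
Section~\ref{sec:main} states the results. The lower bounds are proved in
Section~\ref{sec:lower}, and the protocols are described in
Section~\ref{sec:protocols}. Section~\ref{sec:discussion} lists what remains
open. The appendices analyze the protocols and prove the corollaries.

\section{Problem Formulation}\label{sec:problem}

\subsection{Data and Sparsity Model}

Let $Z=(X_1,X_2)\in\R^{d_1}\times\R^{d_2}$ have covariance matrix $C$, with
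off-diagonal block $C_{21}\in\R^{d_2\times d_1}$. For $1\le s\le d_1d_2$, the
class $\mathcal P_s$ consists of the laws for which $C_{21}$ has at most $s$
nonzero entries and $\E e^{\ip{u}{Z-\E Z}}\le e^{\sigma^2|u|^2/2}$ for all $u$.
Its Gaussian members form the class $\mathcal G_s$. For them, the last
condition means $\|C\|_\op\le\sigma^2$. From $m$ independent copies of $Z$,
Agent $k$ receives the $d_k\times m$ matrix $\bX_k$ of its own coordinates.

\subsection{Communication Model and Minimax Objective}

A \emph{scheme} consists of deterministic encoders
$M_k=\mathcal E_k(\bX_k)\in\{0,1\}^{B_k}$, with $B_k\ge1$, and a decoder
$\hat C_{21}=\mathcal D(M_1,M_2)$. Taking infima over schemes, define
\[
\mathfrak M=\inf\sup_{\mathcal P_s}\E\|\hat C_{21}-C_{21}\|_F,\qquad
\mathfrak R=\inf\sup_{\mathcal G_s}\E\|\hat C_{21}-C_{21}\|_F^2 .
\]
The first quantity is $\mathfrak M_F^{(\mathrm{cross})}$ of \cite{TH}. By
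scaling, $\mathfrak M/\sigma^2$ and $\mathfrak R/\sigma^4$ do not depend on
$\sigma$.

\subsection{Notation}

Throughout,
\[
N=d_1d_2,\qquad \dmin=d_1\wedge d_2,\qquad L=\ln\frac{eN}{s},\qquad
n=m\wedge\frac{B_1}{d_1}\wedge\frac{B_2}{d_2}.
\]
Information is measured in nats, $D$ is relative entropy, and $h_b$ is binary
entropy. The symbols $\lesssim,\gtrsim,\asymp$ hide universal constants. For
matrices, $\ip AB=\tr A^\top B$, $\|A\|_1$ is the trace norm, and $A_+,A_-$ are
the positive and negative parts of a symmetric $A$. We write
$\Omega_A=\left(\begin{smallmatrix}I&A^\top\\A&I\end{smallmatrix}\right)$.

\section{Preliminaries}\label{sec:prelim}

\subsection{Conditional Strong Data Processing Inequality}

\begin{lemma}[\cite{RYA,TH}]\label{lem:csdpi}
Let $A$ be a random $d_2\times d_1$ matrix with finitely many values and
$\|A\|_\op^2\le1/2$. Given $A$, let the samples have law $N(0,\Omega_A)$. Then
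every scheme satisfies
\[
I(A;M_1,M_2)\le m\,\E\|A\|_F^2\ \wedge\ B_1\|\E A^\top A\|_\op
\ \wedge\ B_2\|\E AA^\top\|_\op .
\]
\end{lemma}

\begin{proof}
Each message alone is independent of $A$, so
$I(A;M_1,M_2)\le I(M_1;M_2\mid A)$. This is at most
$I(\bX_1;\bX_2\mid A)=-\frac m2\E\ln\det(I-AA^\top)\le m\E\|A\|_F^2$. It is also
at most $I(M_1;\bX_2\mid A)$. The C-SDPI \cite[Theorems 3.1 and 3.3]{RYA}
bounds the latter by $\|\E A^\top A\|_\op I(M_1;\bX_1)$. The third bound is
symmetric.
\end{proof}

\subsection{Matrix and Gaussian Facts}

\begin{lemma}[Pietsch factorization; {\cite[Theorem 2.2]{Tropp}}]
\label{lem:pietsch}
Every real matrix $E$ equals $T\Lambda$, where $\Lambda$ is nonnegative and
diagonal, $\tr\Lambda^2=1$, and
$\|T\|_\op\le\sqrt{\pi/2}\,\|E\|_{\infty\to2}$.
\end{lemma}

\begin{lemma}[{\cite[Theorem 3.1 and Corollary 3.2]{BvH}}]\label{lem:bvh}
Let the $d_2\times d_1$ matrix $E$ have independent uniform signs on a fixed
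support with at most $k$ positions in each row and column. Then
$\E\|E\|_\op\lesssim\sqrt k+\sqrt{\ln\dmin}$.
\end{lemma}

\begin{lemma}[Gebelein's inequality \cite{Geb}, vector form]\label{lem:geb}
If $(X,Y)\sim N(0,\Omega_A)$, then
$|\Cov(f(X),g(Y))|\le\|A\|_\op\sqrt{\Var f(X)\Var g(Y)}$.
\end{lemma}

\subsection{Change of Measure}

We use the Donsker--Varadhan inequality and binary data processing:
\begin{align}
\E_Qf&\le D(Q\|P)+\ln\E_Pe^f,\label{eq:dv}\\
Q(F)\ln\frac1{P(F)}&\le D(Q\|P)+h_b(Q(F)).\label{eq:event}
\end{align}

\begin{lemma}\label{lem:quad}
If $D(Q_{ZX}\|Q_Z\otimes N(0,I_m))\le\epsilon m$ with $0<\epsilon\le1$, then
$\E\|\E[XX^\top\mid Z]-I\|_1\le5\sqrt\epsilon\,m$.
\end{lemma}

\begin{proof}
Let $B_Z$ be the matrix sign of $\E[XX^\top\mid Z]-I$. Apply \eqref{eq:dv} to
$f=\lambda(X^\top B_ZX-\tr B_Z)$ with $\lambda=\sqrt\epsilon/4$. Under the
product law, $\ln\E e^f\le2\lambda^2m$.
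\end{proof}

\section{Main Results}\label{sec:main}

The exact constant is defined as follows.

\begin{definition}\label{def:kappa}
A \emph{profile} is a nonincreasing function $a:[0,1]\to[0,1]$. Its \emph{cost}
is $c(a)=-\frac12\int_0^1\ln(1-a)\in[0,\infty]$, and $\ip ab=\int_0^1ab$. For
$r_1,r_2\in(0,\infty]$ let
\[
\kappa(r_1,r_2)=\inf\ \sup_{t>0}\frac{\PP(\ip ab<t)}{t},
\]
where the infimum is over independent random profiles $a,b$ with
$\E c(a)\le r_1$ and $\E c(b)\le r_2$.
\end{definition}

A profile records the fraction of a feature's variance that is transmitted in
each direction of the sample space $\R^m$. Since $\ip ab\le1$, we have
$\kappa\ge1$. Constant profiles show that $\kappa<\infty$. The asymptotic
statements concern any sequence of parameters with
\begin{equation}\label{eq:regime}
\dmin\to\infty,\quad \frac sN\to0,\quad
\frac{L(s/\dmin+\ln N)}{m}\to0,\quad
\frac{B_k\ln2}{md_k}\to r_k\in(0,\infty].
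\end{equation}
These conditions allow bounded $s$ as well as $s\gg\dmin$. They imply
$L\to\infty$, $L^2=o(m)$ and $\ln N=o(m)$.

\subsection{Lower Bounds}

\begin{theorem}[Lower bounds]\label{thm:lower}\leavevmode
\begin{enumerate}[label=(\roman*)]
\item For all parameters and every scheme,
\[
\sup_{\mathcal G_s}\E\|\hat C_{21}-C_{21}\|_F\gtrsim
\sigma^2\sqrt{\frac{sL}n\wedge s\wedge\dmin}.
\]
\item Under \eqref{eq:regime},
$\mathfrak R\ge(\kappa(r_1,r_2)-o(1))\,2\sigma^4sL/m$.
\end{enumerate}
\end{theorem}

For $s\le\dmin$, part (i) has the same order as \cite[Theorem 4.3]{TH}. For
larger $s$ it replaces $\dmin\log(N/\dmin)$ in that theorem by $s\ln(eN/s)$.

\subsection{Achievability of Bounds}

\begin{theorem}[Achievability]\label{thm:upper}\leavevmode
\begin{enumerate}[label=(\roman*)]
\item For all parameters there is a scheme with
\[
\sup_{\mathcal P_s}\E\|\hat C_{21}-C_{21}\|_F^2\lesssim
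\sigma^4\Big(\frac{sL}n\wedge s\wedge\dmin\Big).
\]
\item Under \eqref{eq:regime},
$\mathfrak R\le(\kappa(r_1,r_2)+o(1))\,2\sigma^4sL/m$.
\end{enumerate}
\end{theorem}

Thus $\mathfrak M^2\asymp\mathfrak R\asymp\sigma^4(sL/n\wedge s\wedge\dmin)$
always, and under \eqref{eq:regime}
\begin{equation}\label{eq:main}
\mathfrak R=(1+o(1))\,\kappa(r_1,r_2)\,\frac{2\sigma^4s\ln(d_1d_2/s)}{m}.
\end{equation}

\begin{corollary}[Values of the constant]\label{cor:kappa}\leavevmode
\begin{enumerate}[label=(\roman*)]
\item For $r\ge1/2$, $\kappa(r,\infty)=1$. For $r<1/2$,
$\kappa(r,\infty)=1/\tau$, where $\tau\in(0,1)$ solves
\[
1+\frac{1-\tau}{\tau}\ln(1-\tau)=2r.
\]
In particular, $\kappa(r,\infty)\sim1/(4r)$ as $r\to0$.
\item $\kappa(r_1,r_2)=1$ if
$r_1\wedge r_2\ge\frac12\sum_{j\ge1}\frac1{j\sqrt{j+1}}$. This rate is less
than $1.58$ bits.
\end{enumerate}
\end{corollary}

\begin{remark}
With nonrandom profiles, the best constant for $r_2=\infty$ is
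$1/(1-e^{-2r_1})$. This exceeds $1$ at every finite rate, and it is
asymptotically twice the optimum as $r_1\to0$.
\end{remark}

The logarithmic gaps also disappear for the full covariance matrix.

\begin{corollary}[Full covariance]\label{cor:full}
Let $0<\varepsilon\le c_0\sigma^2\sqrt{s\wedge\dmin}$, where $c_0$ is a small
universal constant. Up to universal constants, the conditions
\[
m\gtrsim\frac{\sigma^4(d_1+d_2)^2}{\varepsilon^2},\qquad
B_k\gtrsim\frac{\sigma^4d_ksL}{\varepsilon^2}
+d_k^2\ln\frac{\sigma^2\sqrt{d_k}}{\varepsilon}\quad(k=1,2)
\]
are necessary and sufficient for the server to estimate $C$ with expected
Frobenius error at most $\varepsilon$ over $\mathcal P_s$.
\end{corollary}

\section{Proof of Lower Bounds}\label{sec:lower}

\subsection{Proof Architecture}

Part (i) of Theorem~\ref{thm:lower} is an application of Fano's method. For
part (ii), a bound on average information is not enough, because $\kappa$
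depends on the whole distribution of $\ip ab$. We extract that distribution
from the encoders and test it at every signal strength.

\begin{center}
\begin{tabular}{@{}ll@{}}
\toprule
Section & Purpose\\
\midrule
\ref{sec:rate} & Sparse matrices with small operator norm; proof of part (i)\\
\ref{sec:profile} & Each encoder has a random profile whose cost is within budget\\
\ref{sec:variance} & The profiles limit what the messages reveal about $\ip XY$\\
\ref{sec:sc} & Strong converse for one pair of features\\
\ref{sec:assembly} & Reduction from $s$ entries to one pair; proof of part (ii)\\
\bottomrule
\end{tabular}
\end{center}

\subsection{The Rate for Every Sparsity Level}\label{sec:rate}

Take $\sigma^2=2$ and assume $d_1\le d_2$. Set
\[
p=s\wedge d_1,\qquad k=\lfloor s/p\rfloor,\qquad w=\lfloor d_2/k\rfloor,\qquad
\mathcal H=pk\ln(2w).
\]
Then $s/2\le pk\le s$ and $w\ge1$. Also $2w\ge N/s$ if $s\ge d_1$, and
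$w\ge\sqrt N$ otherwise. Hence $\mathcal H\gtrsim sL$.

\paragraph{The hypothesis family.}
Fix $k$ disjoint blocks of $w$ rows. In each block of each of the first $p$
columns, independently, place one entry $\pm1$ with uniform position and sign.
Call the resulting matrix $E$ and its columns $E_i$. For $|y|\le1$ we have
$\E\ip{E_i}y^2\le1/w\le2k/p$. Symmetrization and contraction, with independent
signs $\epsilon_i$, give
\[
\E\|E\|_{\infty\to2}=\E\sup_{|y|\le1}\sum_{i\le p}|\ip{E_i}y|
\le\frac p{\sqrt w}+2\,\E\Big|\sum_{i\le p}\epsilon_iE_i\Big|\le4\sqrt{pk}.
\]
So $\|E\|_{\infty\to2}\le80\sqrt{pk}$ with probability at least $0.95$. On this
event we prune columns, as in the proof of the Kashin--Tzafriri theorem in
\cite{Tropp}. Apply Lemma~\ref{lem:pietsch} and set to zero the columns with
$\Lambda_{ii}^2>400/p$. There are at most $p/400$ of them, so the new matrix
$E'$ satisfies
\[
\|E'\|_\op\lesssim\sqrt k,\qquad \|E-E'\|_F\le\sqrt{pk}/20 .
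\]
Off the event, let $E'=0$.

Let $\Pi_1,\Pi_2$ be independent uniform signed permutation matrices. Draw the
data from $N(0,\Omega_A)$, where
\[
A=\gamma\,\Pi_2E'\Pi_1,\qquad
\gamma^2=c_1\Big(\frac{\ln(2w)}n\wedge\frac1k\Big).
\]
Choose the universal constant $c_1\le1/5$ so that $\|A\|_\op^2\le1/2$. All
these laws belong to $\mathcal G_s$. Both $\E A^\top A$ and $\E AA^\top$ are
scalar matrices with trace at most $\gamma^2pk$. Put
$\hat E=\gamma^{-1}\Pi_2^\top\hat C_{21}\Pi_1^\top$. By Lemma~\ref{lem:csdpi},
\[
I(E;\hat E)\le I(E;M_1,M_2\mid\Pi_1,\Pi_2)\le I(A;M_1,M_2)
\le\gamma^2pkn\le\mathcal H/5 .
\]

\paragraph{Fano bound.}
Let $F=\{\|\hat E-E\|_F\le\sqrt{pk}/10\}$. Round each of the $pk$ blocks of
$\hat E$ to the nearest signed basis vector. A wrongly rounded block
contributes at least $1/2$ to $\|\hat E-E\|_F^2$, so on $F$ at least $98\%$ of
the blocks are correct. If $\hat E$ and $E$ were independent, the Chernoff
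bound would give $F$ probability at most
\[
\exp\{-pk(0.98\ln(2w)-h_b(0.02))\}\le e^{-0.8\mathcal H}.
\]
If $\PP(F)\ge0.9$, then \eqref{eq:event} and $\mathcal H\ge\ln2$ would give
$I(E;\hat E)\ge0.72\mathcal H-h_b(0.1)\ge\mathcal H/4$, a contradiction. Hence
$\|\hat E-E'\|_F\ge\sqrt{pk}/20$ with probability at least $0.05$, and
$\E\|\hat C_{21}-A\|_F\ge\gamma\sqrt{pk}/400$. Since
$\gamma^2pk=c_1(\mathcal H/n\wedge p)$, Theorem~\ref{thm:lower}(i) follows.
\qed

\subsection{The Profile of an Encoder}\label{sec:profile}

A \emph{description} is a pair $(X,U)$ in which $X\sim N(0,I_m)$ and $U$ takes
finitely many values. A \emph{$k$-predictor} is a map $f$ from the values of
$U$ into a linear subspace of $\R^m$ of dimension at most $k$. Its \emph{gain}
is the random variable
\[
\Gamma_f=|X|^2-|X-f(U)|^2 .
\]

\begin{lemma}[Existence of profiles]\label{lem:profile}
For each $\delta\in(0,1)$ there are a finite set $\mathcal A_\delta$ of
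profiles and constants $\beta,m_0>0$ with the following property. For
$m\ge m_0$, every description admits a random profile $a\in\mathcal A_\delta$
and an event $G\subset\{|X|^2\le2m\}$, both determined by $(X,U)$, such that
\[
\E c(a)\le I(X;U)/m+\delta,\qquad \PP(G)\ge1-\delta,
\]
and, for every $0\le k\le m$ and every $k$-predictor $f$,
\begin{equation}\label{eq:profile}
\PP\Big(G\cap\Big\{\Gamma_f>m\int_0^{k/m}a+\delta m\Big\}\Big)\le e^{-\beta m}.
\end{equation}
\end{lemma}

\begin{proof}
Let $q=\lceil6/\delta\rceil$ and $k_l=\lceil lm/q\rceil$ for $1\le l\le q$.
Choose $\beta>0$ with $5\sqrt{2q\beta}\le\delta^2/8$.

For each $l$ we build a list of $k_l$-predictors, starting with $f=0$. Let
$g_l\in[0,|X|^2]$ be the pointwise maximum of the gains in the list. As long as
some $k_l$-predictor has $\PP(\Gamma_f>g_l+1)>e^{-\beta m}$, add it to the
list. Each addition raises $\E g_l$ by more than $e^{-\beta m}$, and
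$\E g_l\le m$. So the process stops with at most $1+me^{\beta m}$ predictors,
and then
\begin{equation}\label{eq:greedy}
\PP(\Gamma_f>g_l+1)\le e^{-\beta m}\quad\text{for every $k_l$-predictor }f.
\end{equation}

If $|X|^2\le2m$, let $\Theta$ record $\lfloor g_l\rfloor$ and the first
predictor attaining $g_l$, for every $l$. Otherwise let $\Theta$ be a special
symbol. For large $m$, $\Theta$ has at most $e^{2q\beta m}$ values. Define
\[
\Sigma_\Theta=\E[\Cov(X\mid U,\Theta)\mid\Theta],\qquad
\Delta_\Theta=\E[XX^\top\mid\Theta]-I .
\]
Lemma~\ref{lem:quad} gives $\E\|\Delta_\Theta\|_1\le\delta^2m/8$. Therefore
$G=\{|X|^2\le2m,\ \|\Delta_\Theta\|_1\le\delta m/4\}$ has probability at least
$1-\delta$ for large $m$.

Let $a^0$ be the profile whose values on $m$ equal intervals are the
eigenvalues of $(I-\Sigma_\Theta)_+$. On each of $q$ equal intervals, let $a$
be the infimum of $a^0$, rounded down to a multiple of $1/q$. Then $a$ lies in
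a finite set depending only on $\delta$, with $a\le a^0$ and
$\int(a^0-a)\le2/q$.

\emph{Cost.} Since $\Sigma_\Theta\preceq I+\Delta_\Theta$, we have
$mc(a^0)\le-\frac12\ln\det\Sigma_\Theta+\frac12\|\Delta_\Theta\|_1$. The
Gaussian maximum-entropy bound and concavity of $\ln\det$ give
\[
-\tfrac12\E\ln\det\Sigma_\Theta\le I(X;U,\Theta)\le I(X;U)+2q\beta m .
\]
Together these prove the bound on $\E c(a)$.

\emph{Gain.} Fix a nonspecial value of $\Theta$. The predictor attaining $g_l$
is then fixed. Let $\Pi$ be the orthogonal projection onto its subspace. The
best predictor with values in that subspace is $\Pi\E[X\mid U,\Theta]$, so
\[
g_l-1\le\E[g_l\mid\Theta]\le\tr\Pi(I+\Delta_\Theta-\Sigma_\Theta)
\le m\int_0^{k_l/m}a^0+\|\Delta_\Theta\|_1 .
\]
Given $k$, take the least $l$ with $k_l\ge k$. On $G$ and for large $m$,
\[
g_l+1\le m\int_0^{k/m}a+\frac{3m}q+\frac{\delta m}4+3
\le m\int_0^{k/m}a+\delta m .
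\]
Now \eqref{eq:greedy} implies \eqref{eq:profile}.
\end{proof}

If the description depends measurably on a parameter, then $a$ and $G$ can be
chosen measurably too. At each step, add the first eligible predictor in a
fixed enumeration of those with rational values. By density and Fatou's lemma,
one exists whenever any predictor is eligible.

\subsection{A Conditional Variance Inequality}\label{sec:variance}

Fix $\delta$. Let $(X,U)$ and $(Y,V)$ be descriptions with laws $P^1$ and
$P^2$, and let $(a,G)$ and $(b,G')$ be given by Lemma~\ref{lem:profile}. Write
$S=\ip XY$. Because \eqref{eq:profile} fails only with exponentially small
probability, it remains useful after conditioning on a rare event.

\begin{lemma}\label{lem:variance}
Fix $\alpha,\alpha'\in\mathcal A_\delta$. Consider a sequence, with
$m\to\infty$, of descriptions as above and of laws $Q$ of $(W,X,U,Y,V)$, where
$W\in\R^m$. Suppose that
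\begin{enumerate}[label=(\alph*)]
\item $D(Q\|Q_W\otimes P^1\otimes P^2)\le\epsilon m$ with $\epsilon\to0$;
\item $Q_{XY\mid WUV}=Q_{X\mid WU}\otimes Q_{Y\mid WV}$;
\item $Q(G\cap G'\cap\{a=\alpha,\ b=\alpha'\})=1$.
\end{enumerate}
Then $\Var_QS\ge m(1-\ip\alpha{\alpha'}-2\delta-o(1))$.
\end{lemma}

\begin{proof}
All expectations are under $Q$. Choose integers $\ell\to\infty$ with
$\ell^{10}\epsilon\to0$, and let $h=\lceil m/\ell\rceil=o(m)$.

\emph{Step 1: removing large eigenvalues.}
Let $\mu=\E[X\mid W,U]$ and $\Sigma=\Cov(X\mid W,U)$. Write $\Sigma=H+R$, where
$H$ is the part of $\Sigma$ on its top $h$ eigenvectors. By (c),
$\tr\Sigma\le2m$, so $0\preceq R\preceq2\ell I$. Define $\mu',\Sigma',H',R'$ in
the same way from $(Y,W,V)$. By (b),
\begin{align*}
\Var(S\mid W,U,V)
&=\mu^\top\Sigma'\mu+\mu'^\top\Sigma\mu'+\ip\Sigma{\Sigma'}\\
&\ge\E[X^\top R'X+Y^\top RY\mid W,U,V]-\ip R{R'}.
\end{align*}
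Here we dropped the nonnegative terms $\mu^\top H'\mu$, $\mu'^\top H\mu'$ and
$\ip H{H'}$. The matrix $R'$ is a function of $(W,V)$. So (a) and
Lemma~\ref{lem:quad} give
$\E X^\top R'X\ge\E\tr R'-10\ell\sqrt\epsilon\,m$, and likewise for $Y$. Thus
\begin{equation}\label{eq:step1}
\Var S\ge m-\E\ip{I-R}{I-R'}-o(m).
\end{equation}

\emph{Step 2: decorrelation.}
Given $(W,V)$, draw $U_1,\dots,U_{\ell^5}$ from $Q_{U\mid WV}$, independently
of each other and of everything else. Put
\[
Z=(W,U_1,\dots,U_{\ell^5}),\qquad \bar R=\E[R\mid Z],\qquad
\bar R'=\E[R'\mid Z].
\]
Let $\tilde R=\E[R\mid W,V]$. Then $\bar R=\E[\tilde R\mid Z]$. So $\bar R$
approximates $\tilde R$ in mean square at least as well as the average of the
matrices $R(W,U_j)$ does, which gives
$\E\|\tilde R-\bar R\|_F^2\le4\ell^2m/\ell^5$. We also have
$\E\ip R{R'}=\E\ip{\tilde R}{R'}$ and $\E\ip{\bar R}{R'}=\E\ip{\bar R}{\bar R'}$.
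By Cauchy--Schwarz these differ by at most $4m/\sqrt\ell$. Hence
\begin{equation}\label{eq:step2}
\E\ip{I-R}{I-R'}=\E\ip{I-\bar R}{I-\bar R'}+o(m).
\end{equation}
With $\epsilon'=(\ell^5+1)\epsilon$, we have
\begin{equation}\label{eq:smallinfo}
D(Q_{ZXU}\|Q_Z\otimes P^1)\le\epsilon'm,\qquad
D(Q_{ZYV}\|Q_Z\otimes P^2)\le\epsilon'm.
\end{equation}
The first bound follows from (a) by data processing, since $Z$ is generated
from $(W,V)$. The second follows from the chain rule and
$I(U_1,\dots,U_{\ell^5};Y,V\mid W)\le\ell^5I(U;V\mid W)\le\ell^5\epsilon m$.

Let $\Delta=\E[XX^\top\mid Z]-I$. Lemma~\ref{lem:quad} gives
$\ell\,\E\|\Delta\|_1=o(m)$. By (b), $X$ still has mean $\mu$ and covariance
$\Sigma$ given $(Z,U)$. Therefore
\begin{equation}\label{eq:identity}
I-\bar R=\E[\mu\mu^\top+H\mid Z]-\Delta .
\end{equation}

\emph{Step 3: comparison with the profile.}
Let $\Psi=(I-\bar R)_+$, with eigenvalues
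$1\ge\lambda_1\ge\dots\ge\lambda_m\ge0$, and set
\[
\xi=\max_{0\le k\le m}\Big(\sum_{j\le k}\lambda_j-m\int_0^{k/m}\alpha\Big).
\]
We claim that $\E\xi\le\delta m+o(m)$. Choose $k$ and an orthogonal projection
$\Pi$ of rank at most $k$, both functions of $Z$, such that
$\xi=\tr\Pi(I-\bar R)-m\int_0^{k/m}\alpha$.

Let $O=O(W,U)$ be the $h\times m$ matrix whose rows are the top eigenvectors of
$\Sigma$. With an independent $\omega\sim N(0,I_h)$, define
\[
\Xi=O(X-\mu)+\omega,\qquad \hat X=\Pi(\mu+O^\top\Xi),\qquad
\Gamma=|X|^2-|X-\hat X|^2 .
\]
Since $O^\top O\Sigma=H$,
\begin{equation}\label{eq:gain}
\E[\Gamma\mid Z,U]=\tr\Pi(\mu\mu^\top+H)-\tr\Pi O^\top O
\ge\tr\Pi(\mu\mu^\top+H)-h .
\end{equation}
The Gaussian channel capacity formula gives
$I(\Xi;X,U\mid Z)\le\frac h2\ln(1+2m/h)=o(m)$. With \eqref{eq:smallinfo}, this
yields $D(Q_{Z\Xi XU}\|Q_{Z\Xi}\otimes P^1)=o(m)$.

For each fixed value of $(Z,\Xi)$, the map $U\mapsto\hat X$ is a $k$-predictor.
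(Define $\mu$ and $O$ arbitrarily at values of $U$ with zero conditional
probability.) So the event in \eqref{eq:profile} has probability at most
$e^{-\beta m}$ under $Q_{Z\Xi}\otimes P^1$. By \eqref{eq:event}, it has
probability $o(1)$ under $Q$. Using (c) and $\Gamma\le2m$, we get
\[
\E\Gamma\le\E\Big[m\int_0^{k/m}\alpha\Big]+\delta m+o(m).
\]
The claim now follows from \eqref{eq:identity} and \eqref{eq:gain}. The same
argument gives $\E\xi'\le\delta m+o(m)$, where $\xi'$ is defined from
$\Psi'=(I-\bar R')_+$ and $\alpha'$.

\emph{Step 4: conclusion.}
By \eqref{eq:identity}, $\tr(I-\bar R)_-\le\|\Delta\|_1$. Also
$\|(I-\bar R')_-\|_\op\le2\ell$. Hence
\[
\ip{I-\bar R}{I-\bar R'}\le\ip\Psi{\Psi'}+2\ell\|\Delta\|_1 .
\]
Regard the spectra of $\Psi,\Psi'$ as step profiles $\lambda,\lambda'$. Von
Neumann's trace inequality gives $\ip\Psi{\Psi'}\le m\ip\lambda{\lambda'}$. The
function $x\mapsto\int_0^x(\lambda-\alpha)$ is convex between consecutive
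multiples of $1/m$, so it is at most $\xi/m$ everywhere. Every profile is a
mixture of indicators of intervals $[0,x]$. Therefore
\[
\ip\lambda{\lambda'}\le\ip\alpha{\lambda'}+\xi/m
\le\ip\alpha{\alpha'}+(\xi+\xi')/m .
\]
Take expectations and substitute into \eqref{eq:step2} and \eqref{eq:step1}.
\end{proof}

\subsection{A Strong Converse for One Pair of Features}\label{sec:sc}

Keep the notation of Section~\ref{sec:variance}. Under $P_\theta$, let $(X,Y)$
consist of $m$ independent pairs of standard Gaussians with correlation
$\theta$. Let $U$ and $V$ be generated independently from $X$ and $Y$ by the
channels of the two descriptions.

\begin{proposition}\label{prop:sc}
Fix $\delta\in(0,1)$ and $t>0$. Suppose that $L\to\infty$ and $L^2=o(m)$, and
let $\rho=\sqrt{2L/(mt)}$. Then
\[
P_{\pm\rho}\big(F\cap G\cap G'\cap\{\ip ab<t-3\delta\}\big)\to0,
\]
uniformly over the descriptions and over the events $F$ determined by $(U,V)$
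with $P_0(F)\le Le^{-L}$.
\end{proposition}

\begin{proof}
Replacing $Y$ by $-Y$ preserves \eqref{eq:profile}, so we treat $+\rho$. Define
$Q_\theta$ by $dQ_\theta/dP_0=(1-\theta^2)^{m/2}e^{\theta S}$. Under $Q_\theta$
the pairs have correlation $\theta$ and variances $1/(1-\theta^2)$. Thus
$D(P_\rho\|Q_\rho)=O(m\rho^4)\to0$.

Suppose that the assertion fails. Since $\mathcal A_\delta$ is finite, there
are $\alpha,\alpha'$ with $\ip\alpha{\alpha'}<t-3\delta$ and a subsequence along
which
\[
F^*=F\cap G\cap G'\cap\{a=\alpha,\ b=\alpha'\}
\]
has $Q_\rho$-probability bounded away from zero. Let
$\phi(\theta)=-\ln Q_\theta(F^*)\ge0$. Then $\phi(\rho)=O(1)$ and
$\phi(0)\ge L-\ln L$. Differentiating in the exponential family gives
\begin{equation}\label{eq:phi}
\phi''(\theta)=\Var_{Q_\theta}S-\Var_{Q_\theta}(S\mid F^*),\qquad
\Var_{Q_\theta}S=\frac{m(1+\theta^2)}{(1-\theta^2)^2}.
\end{equation}
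In particular $\phi''\le2m$ on $[0,2\rho]$. Taylor's formula and
$\phi(\rho\pm m^{-1/2})\ge0$ imply $|\phi'(\rho)|=O(\sqrt m)$. A second use of
Taylor's formula shows that $\phi=O(L)=o(m)$ on $[0,\rho]$.

For $\theta\in[0,\rho]$, realize $Q_\theta$ as
\[
X=\sqrt{\frac\theta{1-\theta^2}}\,W+\frac{W_1}{\sqrt{1+\theta}},\qquad
Y=\sqrt{\frac\theta{1-\theta^2}}\,W+\frac{W_2}{\sqrt{1+\theta}},
\]
with independent standard Gaussian vectors $W,W_1,W_2$. We check that
$Q=Q_\theta(\cdot\mid F^*)$ satisfies the hypotheses of
Lemma~\ref{lem:variance}. Condition (c) is immediate. Condition (b) holds
because, for fixed $(W,U,V)$ in $F$, both the density and the indicator of
$F^*$ factor into a function of $(X,W,U)$ and a function of $(Y,W,V)$.

For (a), let $P^*=N(0,I_m)\otimes P^1\otimes P^2$. Applying \eqref{eq:dv} to
$\ln(dQ_\theta/dP^*)$ gives
\[
D(Q\|P^*)=\phi(\theta)+\E_Q\ln\frac{dQ_\theta}{dP^*}
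\le2\phi(\theta)+\ln\E_{Q_\theta}\frac{dQ_\theta}{dP^*}.
\]
The last term is $m$ times the order-two R\'enyi divergence from $N(0,I_3)$ of a
centered Gaussian law whose covariance tends to $I_3$. It is therefore $o(m)$.
Replacing the $W$-marginal of $P^*$ by $Q_W$ can only decrease the divergence,
so (a) holds.

This applies to every sequence of $\theta\in[0,\rho]$. So
Lemma~\ref{lem:variance} and \eqref{eq:phi} give
$\sup_{[0,\rho]}\phi''\le m(t-\delta+o(1))$. Consequently
\[
L-\ln L\le\phi(0)\le\phi(\rho)+\rho|\phi'(\rho)|
+\frac{m\rho^2}2(t-\delta+o(1))=\Big(1-\frac\delta t+o(1)\Big)L,
\]
which is a contradiction.
\end{proof}

\subsection{Assembly of the Sharp Lower Bound}\label{sec:assembly}

Let $\zeta=(L(s/\dmin+\ln N)/m)^{1/4}\to0$, and take $\sigma^2=1+\zeta$.
Suppose that, along a subsequence, there are schemes with mean squared error at
most $2KsL/m$ over $\mathcal G_s$, for some constant $K$. It suffices to prove
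$K\ge\kappa(r_1,r_2)$. Fix $\delta\in(0,1)$.

\paragraph{Profiles of the features.}
Represent standard Gaussian data of Agent~1 as
$\bX_1=\sqrt\delta\,\bX'+\sqrt{1-\delta}\,\bX''$, where $\bX'$ and $\bX''$ are
independent standard Gaussian matrices. Conditionally on $\bX'$, row $i$ of
$\bX''$ and the message $M_1$ form a description. Let $a_i$ and $G_i$ be given
by Lemma~\ref{lem:profile}. The rows are independent, so
\[
\sum_iI(\bX_i'';M_1\mid\bX')\le I(\bX'';M_1\mid\bX')\le B_1\ln2 .
\]
For uniform $i$, the law of $a_i$ lives on the finite set $\mathcal A_\delta$.
Pass to a subsequence along which it converges. By Fatou's lemma, the limit
$a^\delta$ satisfies $\E c(a^\delta)\le r_1+\delta$. Define $\bY',\bY''$,
$b_j,G_j'$ and $b^\delta$ in the same way for Agent~2, and take $a^\delta$ and
$b^\delta$ independent. None of these objects depends on the signal strength
that we choose next.

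\paragraph{The hypotheses.}
Fix $t>0$, and let $\rho=\sqrt{2L/(mt)}$ and $\gamma=(1-\delta)\rho$. Let $A^+$
have a uniformly random support of size $s$, with independent uniform values
$\pm\gamma$. Pick a position $e=(j,i)$ uniformly from this support, and let $A$
be $A^+$ with that entry set to zero. Then $e$ is uniform on all positions.
Given $A$, it is uniform on the $N-s+1$ zeros of $A$.

The row and column counts of the support are hypergeometric, with means at most
$s/\dmin$. By the Chernoff bound, their maximum has expectation
$O(s/\dmin+\ln N)$. Lemma~\ref{lem:bvh} then gives
$\E\|A^+\|_\op=O(\zeta^2)$. Also $\gamma=O(\zeta^2)$. So the event
\[
\mathcal B=\{\|A\|_\op\vee\|A^+\|_\op\le\zeta\}
\]
has probability $1-o(1)$. On $\mathcal B$, both $N(0,\Omega_A)$ and
$N(0,\Omega_{A^+})$ belong to $\mathcal G_s$.

On $\mathcal B$, let the columns of $(\bX',\bY')$ have law
$N(0,\Omega_{A/\delta})$, independently of $(\bX'',\bY'')$. Under the
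\emph{null}, all rows of $\bX''$ and $\bY''$ are independent, and the data have
cross-covariance $A$. Under the \emph{alternative}, rows $\bX_i''$ and
$\bY_j''$ have correlation $A_e^+/(1-\delta)=\pm\rho$, and the data have
cross-covariance $A^+$. The tuple $(A^+,e,\bX',\bY')$ has the same law in both
cases. Conditionally on it, we are in the setting of
Proposition~\ref{prop:sc}, with $(X,U)=(\bX_i'',M_1)$ and
$(Y,V)=(\bY_j'',M_2)$.

\paragraph{False positives are rare.}
Let $F=\{|(\hat C_{21})_e|>\delta\gamma\}$. Summing the squared errors over the
zeros of $A$ gives
\[
\PP_{\rm null}(\mathcal B\cap F)\le
\frac{2KsL/m}{\delta^2\gamma^2(N-s+1)}=O(e^{-L}).
\]
By Markov's inequality, the conditional null probability of $F$ is at most
$Le^{-L}$, except on a set of tuples of probability $o(1)$.
Proposition~\ref{prop:sc} and $\PP(G_i),\PP(G_j')\ge1-\delta$ now yield
\[
\PP_{\rm alt}(\mathcal B\setminus F)\ge
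\PP_{\rm alt}\big(\mathcal B\cap\{\ip{a_i}{b_j}<t-3\delta\}\big)-2\delta-o(1).
\]
Given $(A^+,e)$, the profile $a_i$ is a function of $(\bX',\bX'')$, and $b_j$ is
a function of $(\bY',\bY'')$. These two arrays are standard Gaussian, and their
cross-covariance has norm at most $(\zeta/\delta)\vee\rho\to0$. By
Lemma~\ref{lem:geb}, the joint law of $(a_i,b_j)$ is within $o(1)$ of the
product of its marginals, which depend only on $i$ and $j$. Averaging over $e$,
the probability on the right converges to
$\PP(\ip{a^\delta}{b^\delta}<t-3\delta)$.

\paragraph{Missed entries are costly.}
Under the alternative, the error at $e$ is at least $(1-\delta)\gamma$ outside
$F$. Since $e$ is uniform on the support of $A^+$,
\[
2KsL/m\ge s(1-\delta)^2\gamma^2\,\PP_{\rm alt}(\mathcal B\setminus F).
\]
Passing to the limit, we obtain
\[
\PP(\ip{a^\delta}{b^\delta}<t-3\delta)\le\frac{Kt}{(1-\delta)^4}+2\delta
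\qquad\text{for every }t>0 .
\]
The set of profiles is compact in $L^1[0,1]$ by Helly's theorem. On this set
the inner product is continuous and $c$ is lower semicontinuous. Let
$\delta\to0$ along a sequence on which the laws of $a^\delta$ and $b^\delta$
converge weakly. By the portmanteau theorem, the independent limits satisfy
$\E c(a)\le r_1$, $\E c(b)\le r_2$ and $\PP(\ip ab<t)\le Kt$ for all $t>0$.
Hence $K\ge\kappa(r_1,r_2)$, which proves Theorem~\ref{thm:lower}(ii). \qed

\section{Achievability Protocols and Proof Sketch}\label{sec:protocols}

In this section and in Appendix~\ref{app:upper} we take $\sigma=1$.

\subsection{Protocol I: Sub-Gaussian Data}

If $n<6$ or $sL/n\ge s\wedge\dmin$, the server outputs zero. Otherwise let
$q=\lfloor\sqrt{n/6}\rfloor$.

\paragraph{Step 1: Centering.}
As in \cite{RYA,TH}, the agents form $q^2$ differences of disjoint pairs of
samples and divide them by $\sqrt2$. These vectors are independent, centered
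and $1$-sub-Gaussian, with covariance $C$. Index them by
$(u,v)\in\{0,\dots,q-1\}^2$.

\paragraph{Step 2: Deterministic dithering.}
For each of its features $x$, Agent~1 computes
$\hat x_{uv}=\lfloor x_{uv}+u/q\rfloor$. For each of its features $y$, Agent~2
computes $\hat y_{uv}=\lfloor y_{uv}+v/q\rfloor$. If the absolute values of a
feature's integers sum to more than $4q^2$, they are all replaced by zero. The
integers are sent in unary, each with a sign bit and a stop bit. This takes at
most $6q^2\le n$ bits per feature.

\paragraph{Step 3: Thresholding.}
For each pair of features, let $T$ be $q^{-2}\sum_{u,v}\hat x_{uv}\hat y_{uv}$
clipped to $[-1,1]$. The server outputs $T\,1\{|T|>\lambda\}$, where
$\lambda=K_0\sqrt{2L}/q$ and $K_0$ is a universal constant.

\subsection{Protocol II: The Exact Constant}

Fix $K>\kappa(r_1,r_2)$ and $\eta\in(0,1)$. Take feasible random profiles with
$\PP(\ip ab<t)\le Kt$ for all $t$. We first discretize them. On each of
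$q\ge2/\eta$ equal intervals, replace $a$ by the least multiple of $1/q$ that
exceeds the supremum of $(1-\eta)a$ there. The new profile has values in
$[1/q,1-\eta/2]$. It is within $2/q$ of $(1-\eta)a$ in $L^1$, so its cost is at
most $(1-\eta)c(a)+2/(q\eta)$. Treat $b$ likewise. For a large fixed $q$ and a
small fixed $\eta'>0$, the new profiles take finitely many values and satisfy
\begin{equation}\label{eq:discrete}
\E c(a)+\eta'<r_1,\qquad \E c(b)+\eta'<r_2,\qquad
\PP(\ip ab<t)\le\frac{Kt}{(1-\eta)^2}.
\end{equation}
Agent~2 carries out Steps 2 and 3 with $b$ in place of $a$.

\paragraph{Step 1: Centering and private coins.}
A fixed orthogonal transformation of the samples produces $m-1$ independent
samples from $N(0,C)$. Agent $k$ takes samples $2k-1$ and $2k$ and finds the
first of its features on which they are not both zero. The polar angle of that
pair is uniform, and it supplies all of the agent's random choices. If there is
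no such feature, then almost surely $C_{21}=0$. The agent reports this with one
bit, and the server outputs zero.

The four samples are discarded, along with fewer than $q$ others so that the
remaining number is a multiple of $q$. We still call this number $m$. The two
agents' coins are independent of each other and of the remaining data.

Each agent replaces every number $z$ by $\sqrt{1-\eta}\,z+\sqrt\eta\,g$, with a
fresh standard Gaussian $g$. The new covariance lies between $\eta I$ and $I$.
The remaining steps estimate the new cross-covariance, and the server finally
divides by $1-\eta$.

\paragraph{Step 2: Random bit allocation.}
Divide $[0,1)$ into intervals whose lengths are the probabilities of the values
of $a$. Agent~1 draws a uniform $\omega\in[0,1)$ and gives feature $i$ the
profile whose interval contains $\omega+i/d_1$ modulo $1$. It sends the list of
profiles. Each feature's profile has the law of $a$. Each profile is used a
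number of times within one of its expectation, so the total cost is always
$d_1\E c(a)+O(1)$.

\paragraph{Step 3: Simulating a Gaussian channel.}
Consider a feature $x\in\R^m$ with profile $a$, and let $a_l$ be the value of
$a$ on $((l-1)/m,l/m)$. The target channel is
\begin{equation}\label{eq:channel}
\hat x_l=\sqrt{a_l}\,x_l+\sqrt{1-a_l}\,g_l,\qquad g\sim N(0,I_m).
\end{equation}
Let $w_x$ be the density of its output with respect to $N(0,I_m)$, and let
$\Lambda=e^{m(c(a)+\eta')}$. For each profile, the agent and the server share a
codebook of $\lceil m\Lambda\rceil$ independent $N(0,I_m)$ vectors. The agent
scans it and accepts a codeword $z$ with probability
$w_x(z)1\{w_x(z)\le\Lambda\}/\Lambda$. It sends the index of the first accepted
codeword, or index $1$ if none is accepted. The two agents' codebooks are
independent.

\paragraph{Step 4: Thresholding.}
For two features with profiles $a,b$ and codewords $\hat x,\hat y$, put
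\[
J=\ip ab,\qquad T=\frac1{mJ}\sum_{l=1}^m\sqrt{a_lb_l}\,\hat x_l\hat y_l,\qquad
\lambda=(1+\eta)\sqrt{\frac{2L}{mJ}} .
\]
The estimate of their covariance is $T\,1\{|T|>\lambda\}$, clipped to $[-1,1]$.

\begin{remark}
In Protocol I the rounding errors average out over the grid of dithers, so a
constant number of bits per entry suffices. In Protocol II the main error comes
from nonzero entries below their threshold, and \eqref{eq:discrete} bounds that
error for all entry sizes at once. Appendix~\ref{app:upper} gives the full
proofs and replaces the random codebooks by fixed ones.
\end{remark}

\section{Discussion}\label{sec:discussion}

Up to universal constants, the effect of communication on sparse
cross-covariance estimation is to replace $m$ by
$m\wedge B_1/d_1\wedge B_2/d_2$. The leading constant depends also on how the
bits are spread over the features, and \eqref{eq:main} identifies the best way
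to spread them.

\paragraph{Open problems.}
\emph{Scope of the exact constant.} We proved \eqref{eq:main} for Gaussian
data, squared loss and the regime \eqref{eq:regime}. For $\mathfrak M$, and for
rates that tend to zero, we determine only the order of the risk.

\emph{The variational problem.} We do not know a closed form for $\kappa$ at
general finite rates. In particular, the least $r$ with $\kappa(r,r)=1$ is only
located between $0.72$ and $1.58$ bits.

\emph{Computation.} Protocol I runs in polynomial time, but Protocol II uses
codebooks of exponential size.

\appendix
\section{Proof of Achievability Theorem}\label{app:upper}

\subsection{Analysis of Protocol I}

Since $\|C_{21}\|_\op\le1$, the zero estimate has squared error at most
$\operatorname{rank}C_{21}\le s\wedge\dmin$. This settles the cases in which
the server outputs zero. In the other cases $q^2\ge n/24$.

Fix two centered features $x,y$ with covariance $\gamma\in[-1,1]$. Hermite's
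identity states that $\sum_{u=0}^{q-1}\lfloor x+u/q\rfloor=\lfloor qx\rfloor$.
The samples are identically distributed, so before any replacement by zeros,
\[
\E\Big[\frac1{q^2}\sum_{u,v}\hat x_{uv}\hat y_{uv}\Big]
=\frac{\E\lfloor qx\rfloor\lfloor qy\rfloor}{q^2}
\in\Big[\gamma-\frac3q,\gamma+\frac3q\Big].
\]
The summands are independent. Their sub-exponential norms are bounded by a
universal constant, because $|\hat x_{uv}|\le|x_{uv}|+1$. Since
$\E e^{|x|}\le2\sqrt e$, a feature is replaced by zeros with probability at most
$(2e^{-5/2})^{q^2}\le e^{-q^2}$. Bernstein's inequality therefore gives a
universal $K_0\ge2$ such that
\[
\PP\big(|T-\gamma|>K_0\sqrt t/q\big)\le4e^{-t}\qquad(1\le t\le q^2).
\]
The bound also holds for $t>q^2$, since $|T-\gamma|\le2$. In particular
$\E|T-\gamma|^4\lesssim q^{-4}$.

A nonzero entry has error at most $|T-\gamma|+\lambda$, so its mean squared
error is $O(L/q^2)$. A zero entry has mean squared error at most
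$(\E T^4)^{1/2}\PP(|T|>\lambda)^{1/2}\lesssim e^{-L}/q^2$. As $Ne^{-L}\le s$, the
total is $O(sL/n)$. This proves Theorem~\ref{thm:upper}(i). \qed

\subsection{Analysis of Protocol II}

Constants here may depend on $\eta,\eta'$ and $q$, but not on the distribution
of the data.

\paragraph{Message length.}
Since $d_1\to\infty$, Agent~1 sends $md_1(\E c(a)+\eta'+o(1))$ nats. By
\eqref{eq:discrete} this is eventually within budget, even with $o(m)$ further
bits. The same holds for Agent~2.

\paragraph{Simulation error.}
Given $x$ and $a$, let $p$ be the probability that $w_x(\hat x)\le\Lambda$
under \eqref{eq:channel}. Each codeword is accepted with probability
$p/\Lambda$. An accepted codeword has the target law conditioned on
$w_x\le\Lambda$. So the total variation error is at most
$1-p+e^{-mp}\le3(1-p)+e^{-m/2}$. Under \eqref{eq:channel},
\[
\ln w_x(\hat x)=mc(a)+\frac12\sum_l(\hat x_l^2-g_l^2).
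\]
For random $x$, the summands are independent and uniformly sub-exponential,
with nonpositive means. Hence $\E(1-p)=e^{-\Omega(m)}$. Given the data, the
agents act independently, and each entry has squared error at most $4$. We may
therefore analyze each entry under the exact channels \eqref{eq:channel}, at a
total cost of $Ne^{-\Omega(m)}=o(1/m)$.

Fix an entry with value $\gamma$ and condition on the two profiles. Then
$\E T=\gamma$. Since $J\ge q^{-2}$, we have $\lambda\to0$ uniformly, and
$\|T-\gamma\|_{L^k}=O(m^{-1/2})$ for each fixed $k$. Clipping only reduces the
error.

\paragraph{Zero entries.}
If $\gamma=0$, then $\hat x$ and $\hat y$ are independent Gaussian vectors whose
coordinates are independent with variances at most $1$. Thus
\[
\E e^{\lambda mJT}\le\prod_l(1-\lambda^2a_lb_l)^{-1/2}
\le\exp\frac{\lambda^2mJ}{2(1-\lambda^2)} .
\]
It follows that
$\PP(|T|>\lambda)\le2e^{-(1-o(1))(1+\eta)^2L}\le2e^{-(1+\eta)L}$ eventually.
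H\"older's inequality with exponent $1+\eta$ gives
$\E[T^21\{|T|>\lambda\}]=O(e^{-L}/m)$. The zero entries together contribute
$O(s/m)$.

\paragraph{Nonzero entries.}
The squared error is at most $(T-\gamma)^2+\gamma^21\{|T|\le\lambda\}$. If
$|\gamma|\ge(1+\eta)\lambda$, the second term is at most
$(1+1/\eta)^2(T-\gamma)^2$. Average over the two independent profiles. By
\eqref{eq:discrete}, the mean squared error is at most
\[
O(1/m)+\gamma^2\,\PP\Big(J<\frac{2(1+\eta)^4L}{m\gamma^2}\Big)
\le O(1/m)+\frac{(1+\eta)^4}{(1-\eta)^2}\cdot\frac{2KL}m .
\]
Sum over the entries and account for the final division by $1-\eta$. Since
$L\to\infty$, the risk is at most
\begin{equation}\label{eq:total}
\Big(\frac{(1+\eta)^4}{(1-\eta)^4}K+o(1)\Big)\frac{2sL}m .
\end{equation}

\paragraph{Fixing the codebooks.}
Given the agents' families of codebooks $\mathcal C_1,\mathcal C_2$, the mean
squared error of an entry is a function
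$f(\Sigma;\mathcal C_1,\mathcal C_2)\in[0,4]$. Here $\Sigma$ is the $2\times2$
covariance matrix of the two features, and $f$ is the same for all entries. By
Pinsker's inequality, $f$ is $O(\sqrt m)$-Lipschitz in $\Sigma$ on
$\{\eta I\preceq\Sigma\preceq I\}$. Take a net of this set with mesh $1/(Nm^2)$
and size $O(N^3m^6)$.

Draw $n_0=(Nm)^9$ independent families for each agent. For fixed $\Sigma$, the
average of $f$ over the $n_0^2$ pairs has variance at most $32/n_0$. By
Chebyshev's inequality and a union bound, some draw has this average within
$1/(Nm)$ of its expectation at every point of the net. It is then within
$O(1/(Nm))$ for every $\Sigma$.

Fix that draw. Each agent picks one of its $n_0$ families uniformly with its own
coins and announces the choice with $O(\ln(Nm))=o(m)$ bits. This adds $O(1/m)$
to \eqref{eq:total}. The coins are functions of the data, so the scheme is
deterministic. Letting $\eta\to0$ and $K\downarrow\kappa(r_1,r_2)$ proves
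Theorem~\ref{thm:upper}(ii). \qed

\section{Proofs of the Corollaries}

\begin{proof}[Proof of Corollary~\ref{cor:kappa}]
(i) A constant profile whose value is uniform on $[0,\tau]$ has expected cost
\[
\psi(\tau)=\frac12\sum_{j\ge1}\frac{\tau^j}{j(j+1)}
=\frac12\Big(1+\frac{1-\tau}\tau\ln(1-\tau)\Big).
\]
The function $\psi$ increases from $0$ to $\psi(1)=1/2$, and
$\psi(\tau)\sim\tau/4$ at zero. Taking this profile and $b=1$ shows that
$\kappa(r,\infty)\le1/\tau$ whenever $\psi(\tau)\le r$.

Conversely, suppose that $\PP(\ip ab<t)\le Kt$ for all $t$. Then $K\ge1$, and
$\int a\ge\ip ab$ stochastically dominates the uniform law on $[0,1/K]$. By
Jensen's inequality,
$r\ge\E c(a)\ge-\frac12\E\ln(1-\int a)\ge\psi(1/K)$.

(ii) Let $a$ and $b$ be constant profiles such that $-\ln a$ and $-\ln b$ are
independent Gamma variables with shape $1/2$ and scale $1$. Then $ab$ is uniform
on $[0,1]$. Since $\E a^j=(j+1)^{-1/2}$, each profile has expected cost
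$\frac12\sum_j1/(j\sqrt{j+1})$. The first ten terms of the series sum to less
than $1.577$. By convexity the rest is at most
$\int_{10.5}^\infty dx/(x\sqrt{x+1})<0.608$. So the cost is below $1.093$ nats,
which is below $1.58$ bits.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:full}]
Take $\sigma=1$ and $d=d_1\vee d_2$. Theorem~\ref{thm:lower}(i) forces
$n\gtrsim sL/\varepsilon^2$. By \cite[Propositions B.2 and B.3]{TH}, the error
for $C$ is also at least a constant times $d/\sqrt m\wedge\sqrt d$ when $d\ge4$,
and at least $\sqrt{d_k}\,2^{-16B_k/d_k^2}/56$. These bounds give necessity.
When $d<4$, the condition on $m$ already follows from $m\ge n$.

For sufficiency, note that $sL\le N\le d^2$. So Protocol I, run with half of
each budget, estimates $C_{21}$ with expected error at most $\varepsilon/4$. Each
agent also computes its own sample covariance, which has expected Frobenius
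error $O(d_k/\sqrt m)\le\varepsilon/8$. It projects this matrix onto the
Frobenius ball of radius $\sqrt{d_k}$ and sends the nearest point of an
$\varepsilon/8$-net, using $O(d_k^2\ln(\sqrt{d_k}/\varepsilon))$ bits. The
server assembles the four blocks and projects onto the positive semidefinite
cone, which does not increase the error.
\end{proof}

\end{document}
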